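# A dissipativity threshold for universal learning with convex losses

Claude

*Autonomous unpublished manuscript*

**Abstract.** A recent dissipativity certificate bounds how much a training method amplifies a change in its data. We show that its feasibility also decides what the method can learn. We study coordinatewise linear time-invariant first-order methods, with one integrator and otherwise stable memory, on convex $L$-smooth training losses that we are free to design. If the certificate fails at some rate above one, the method is universal. Every bounded recursion driven by sample averages, with two bounded derivatives, is then reproduced exactly on an explicit convex loss, with logarithmic slowdown. This includes gradient descent on nonconvex losses with three bounded derivatives. With exact arithmetic and a random seed, the method implements every polynomial-size learning algorithm up to an exponentially small error. If instead the certificate holds at every rate above one, polynomial-size learners whose loss, horizon and Lipschitz readout are independent of the sample size solve only problems that are easy for statistical queries. With step size $1/L$, the transition occurs at momentum $1/3$ for Nesterov's method and $(5-\sqrt{17})/4$ for the heavy ball.

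## I. Introduction

Algorithmic stability explains generalization through the limited influence of each training sample [2]. For gradient descent (GD) on smooth convex losses, that influence grows at most linearly with time [3]. Momentum can make it grow exponentially [5]. Fabiani [1] treats such methods within one framework: replacing a sample is a disturbance, and a matrix inequality (MI) certifies how much the dynamics amplifies it. In the experiments of [1], the certified gain increases with momentum until the MI becomes infeasible.

This suggests that a method past the boundary has only lost a guarantee. We show that it has also gained the ability to run any learning algorithm. The amplification that the MI excludes is enough to embed an arbitrary smooth training procedure in a convex problem. For instance, Nesterov's accelerated gradient (NAG) with step $1/L$ and momentum $0.34$ can converge on a convex empirical risk to a minimizer that contains, up to scale, the weights of a smooth neural network trained on the same data.

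On the other side of the boundary, polynomial-size learners, defined in §II-B, are confined to the statistical query (SQ) model. Feasibility of the certificate therefore separates two classes of learning problems, with an exponential gap between them.

### A. Related work

Stability bounds for momentum methods appear in [1], [4], [6], [7]. The threshold we use is the classical circle criterion, applied to optimization methods in [8], [10]. The closest construction is due to Attia and Koren [5], who vary the curvature along a NAG trajectory to amplify a perturbation. We build on that idea. Our use of rotations in the plane is related to the heavy-ball (HB) cycles of [9]. Those constructions establish instability or nonconvergence of particular methods, whereas ours performs a prescribed computation on all datasets at once.

Abbe and Sandon [11] and Abbe et al. [12] proved that gradient training of specially designed *nonconvex* models can simulate general learning algorithms. We borrow from [12] the idea of extracting samples from precise averages. Related universality results concern online GD with nonsmooth losses and a program encoded in the data [13], and undamped motion in general potentials [14]. Here the loss is smooth and convex, and we determine exactly which methods are universal.

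Known limits on convex formulations of learning [15], [16] concern optimal values or arbitrary approximate minimizers. Our construction is compatible with them, because its information lies in *which* minimizer the method selects.

### B. Summary of contributions and paper organization

After the preliminaries in §II, we establish the following results.

i) Every method in our class that fails the certificate simulates any bounded $C^2$ sample-average recursion exactly, on a convex loss (§III).

ii) Such methods implement all polynomial-size learners, while certified methods are limited to SQ learning. A superpolynomial separation persists with inexact gradients, against methods certified with a strict margin (§IV).

iii) We compute the threshold for GD, HB and NAG, and extend the finite-horizon simulation to Nesterov's time-varying schedule (§V).

## II. Problem formulation and preliminaries

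Let $f:\mathbb R^d\times\Xi\to\mathbb R$ be a training loss, and set $F_{\mathbb P}(y)=\mathbb E_{\mathbb P}f(y,\xi)$ for a finitely supported distribution $\mathbb P$. Training on $N$ samples corresponds to taking their empirical distribution. We consider

$$
x_{k+1}=Ax_k+Bu_k,\qquad y_k=Cx_k,\qquad u_k=\nabla F_{\mathbb P}(y_k),\qquad x_0=0, \tag{1}
$$

where the real single-input single-output system $(A,B,C)$ acts on each coordinate. Write

$$
G(z)=-C(zI-A)^{-1}B=\sum_{k\ge1}g_kz^{-k},\qquad\text{so that}\qquad y_k=-\sum_{j<k}g_{k-j}u_j .
$$

**Standing Assumption II.1.** The matrix $A$ has a simple eigenvalue at $1$, and its other eigenvalues lie in the open unit disk. The residue $a$ of $G$ at $1$ is positive. □

This covers GD, and HB and NAG with constant momentum in $[0,1)$. It implies $g_k\to a$. Constants, including those in $O(\cdot)$ and $\Omega(\cdot)$, depend only on $(A,B,C)$, on $L$, and on the bias $b$ where one appears.

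### A. The certificate and the critical smoothness

For convex $L$-smooth losses, the MI of [1] at rate $\rho$ asks for a positive definite quadratic form $V$ and $\gamma_1,\gamma_2\ge0$ such that, for all $(x,\nu,w)$,

$$
V(Ax+B(\nu+w))-\rho^2V(x)\le\gamma_1\,\nu(\nu-LCx)+\gamma_2w^2 . \tag{2}
$$

Without strong convexity, the integrator rules out $\rho<1$. We call the method *certified* if (2) is feasible for every $\rho>1$. Define

$$
\frac1{L^\star}=\sup_{|z|>1}\big(-\operatorname{Re}G(z)\big).
$$

The supremum is positive because $G$ is nonconstant and vanishes at infinity. It is finite because $G-a/(z-1)$ is bounded and $\operatorname{Re}\frac1{z-1}\ge-\frac12$ on $|z|>1$.

**Lemma II.2.** The method is certified if and only if $L\le L^\star$. □

*Proof.* Let $L\le L^\star$ and $\rho>1$. By the minimum principle, $1+L\operatorname{Re}G>0$ on $|z|=\rho$. By the strict Kalman–Yakubovich–Popov lemma [18], this is equivalent to the existence of a quadratic form $V$ making

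$$
V(Ax+B\nu)-\rho^2V(x)-\nu(\nu-LCx)
$$

negative definite. Taking $\nu=0$ shows that $V$ is positive definite, since $A/\rho$ is Schur stable. A Schur complement then gives (2) for large $\gamma_2$.

If $L>L^\star$, choose $|z_0|>1$ with $1+L\operatorname{Re}G(z_0)<0$. The Hermitian extension of (2), at $x=(z_0I-A)^{-1}B$, $\nu=1$ and $w=0$, gives $(|z_0|^2-\rho^2)V(x)\le0$. Hence $\rho\ge|z_0|$. ∎

### B. Convex learners

A *learning problem* consists of a finite set $\Xi$, a family $\mathcal P$ of distributions on it, a finite hypothesis set, and a test loss with values in $[0,1]$. Excess risk is measured against the best hypothesis.

**Definition II.3.** A *convex learner* for the method (1) consists of:

- a convex $L$-smooth training loss on $\mathbb R^d$, with $\|\nabla f(y,\xi)-\nabla f(y,\xi')\|\le\zeta$ for all $y,\xi,\xi'$;
- a horizon $T\ge1$;
- a readout that draws a hypothesis given $y_T$, and whose expected test loss $\ell(y,\xi)$ is $\kappa$-Lipschitz in $y$.

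The loss and readout may depend on a random seed. No component depends on $N$. The *size* is $\max\{d,T,\zeta,\kappa\}$, and we put $\Gamma=\kappa\zeta T^{3/2}$. The learner has *accuracy* $\varepsilon$ if, for each $\mathbb P\in\mathcal P$, the limit superior of its expected excess risk as $N\to\infty$ is at most $\varepsilon$. □

In the notation of [1], the one-sample sensitivity is $\zeta_N=\zeta/N$. Independence of $N$ excludes readouts that grow sharp enough to resolve individual samples.

An *SQ algorithm* [17] accesses $\mathbb P$ only by asking for means of functions $\Xi\to[-1,1]$. Each answer is correct up to a prescribed tolerance.

## III. Universality beyond the certificate

The procedures to be simulated have the form

$$
\theta_t=\mathbb E_{\mathbb P}\,\phi_t(\theta_{t-1},\xi),\qquad t=1,\dots,\tau, \tag{3}
$$

with $\theta_0$ fixed. Each $\phi_t:\mathbb R^n\times\Xi\to[-1,1]^n$ is $C^2$ in $\theta$, with first and second partial derivatives bounded by $M\ge1$. We assume no monotonicity or gradient structure.

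One coordinate of our loss serves as a clock. At prescribed clock positions, a coupling too weak to destroy convexity writes a small multiple of $\theta_t$ into a fresh register. The method then amplifies that register until it can be read.

In the proofs of this section we take $L=1$, by replacing $(f,B)$ with $(f/L,LB)$. The next two lemmas use this normalization.

### A. Clock and amplifier

**Lemma III.1.** There are constants $k_1$, $v_0$ and $\mu_0\in(0,\frac12]$ with the following property. Let $K\ge k_1$, $v\ge v_0$ and $\mu=\min\{\mu_0,1/(4a(K+1))\}$. Let $s_k$ be the scalar output of $(A,B,C)$ under the input

$$
u_k=\mu s_k-v-\mathbf 1\{k\le K\}.
$$

Then $s_k-s_j\ge av/4$ whenever $j<k$ and $k_1\le k\le K+1$. For $k>K$, the sequence is nondecreasing and converges to $v/\mu$. □

*Proof.* Write $G/(1+\mu G)=\sum_k r_kz^{-k}$, with $r_k=0$ for $k\le0$. Fix $\rho_0\in(0,1)$ above the moduli of the stable eigenvalues of $A$.

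For small $\mu$, the matrix $A+\mu BC$ has exactly one eigenvalue in $|z|\ge\rho_0$, namely $p=1-a\mu+O(\mu^2)$. The residue of $G/(1+\mu G)$ at $p$ tends to $a$, and this function is uniformly bounded on $|z|=\rho_0$. The residue theorem gives $r_k=(a+o(1))p^{k-1}+O(\rho_0^k)$ as $\mu\to0$. Thus, for suitable constants $\mu_0,k_0,c$,

$$
1-2a\mu\le p<1,\qquad |r_k|\le cp^k,\qquad r_k\ge\tfrac a2p^k\quad(k\ge k_0).
$$

Our choice of $\mu$ gives $p^{K+1}\ge\frac12$. By linearity,

$$
s_{k+1}-s_k=(v+1)r_{k+1}-r_{k-K}.
$$

For $k_0\le k\le K$, this is at least $av/4$. For $k>K$, it is at least $p^{k+1}(av/2-2c)$, which is nonnegative for large $v$. Since $|s_k|=O(v)$ for $k\le k_0$, a large enough constant $k_1\ge k_0$ gives the separation. The limit follows from $\sum_kr_k=1/\mu$. ∎

**Lemma III.2.** Let $L^\star<1$. There are $\lambda\in\mathbb C$ and $\delta\in(0,\frac18]$, with $|\lambda-\frac12|=\frac12-4\delta$, such that the coefficients of $G/(1+\lambda G)=\sum_{j\ge1}e_jz^{-j}$ satisfy

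$$
j_*(\omega):=\min\{j:\omega|e_j|\ge1\}=O(\log(2/\omega)),\qquad 0<\omega\le1 .
$$
□

*Proof.* Choose $|z_0|>1$ with $\operatorname{Re}G(z_0)<-1$, and set $\lambda=-1/G(z_0)$. Then $\operatorname{Re}(1/\lambda)>1$, which is equivalent to $|\lambda-\frac12|<\frac12$.

The rational function $G/(1+\lambda G)$ has a pole at $z_0$. Its product with a suitable polynomial $\sum_i\pi_iz^i$ therefore equals $1/(z-z_0)$ plus a polynomial. Comparing coefficients gives $\sum_i\pi_ie_{j+i}=z_0^{j-1}$ for all $j\ge1$, which proves the bound. ∎

### B. Exact simulation

**Theorem III.3.** Let $L>L^\star$. For every recursion (3), there are a convex $L$-smooth loss in dimension at most $2n\tau$, with $\zeta=O(1)$, and numbers

$$
K=O(\tau\log(2nM)),\qquad \omega=\Theta\big(1/(n^2M)\big),
$$

such that the following hold for every $\mathbb P$.

(i) A fixed block $o_k$ of $n$ coordinates of $y_k$ satisfies $o_k=\omega g_{k-K}\,\theta_\tau$ for all $k>K$.

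(ii) If $A+\frac L2BC$ is Schur stable, then $\|y_k\|=O(nK^2)$ and $y_k$ converges to a global minimizer of $F_{\mathbb P}$. The output block of this minimizer is $a\omega\theta_\tau$. Its other coordinates do not depend on $\mathbb P$. □

*Proof.* **Step 1: construction.** Fix the following smooth scalar functions.

- $h$ takes values in $[0,1]$, equals $1$ on $[-\frac12,\frac12]$, and vanishes outside $(-1,1)$. Put $\sigma(x)=xh(x)$.
- $\varrho$ equals $x^2/4$ on $[-1,1]$, with $0\le\varrho''\le\frac12$ and $|\varrho'|\le1$.
- $\Psi$ is convex, with $\Psi'=0$ on $(-\infty,-1]$ and $\Psi'=1$ on $[1,\infty)$.

Take $\lambda,\delta,e_j$ from Lemma III.2, and identify $\mathbb R^2$ with $\mathbb C$. For a small constant $c_0>0$, the compactly supported function $\psi(y)=h(c_0\ln(1+|y|^2))$ equals $1$ on $|y|\le2$ and satisfies

$$
|y|\,\|\nabla\psi\|+|y|^2\|\nabla^2\psi\|\le\delta .
$$

For $j\ge1$, set $c_j=(\lambda-\frac12)e_j/\bar e_j$, with $c_j=0$ if $e_j=0$. Define

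$$
P_j(y)=\tfrac12\operatorname{Re}(c_j\bar y^{\,2})\,\psi(y).
$$

The quadratic factor has gradient $c_j\bar y$ and Hessian norm $|c_j|$. Hence $\|\nabla^2P_j\|\le\frac12-3\delta$, and

$$
\tfrac12y+\nabla P_j(y)=\lambda y\qquad\text{if }y\in\mathbb Re_j\text{ and }|y|\le2. \tag{4}
$$

The variables of the loss are a clock $s\in\mathbb R$, registers $y^1,\dots,y^{\tau-1}\in\mathbb C^n$, and the output $o=y^\tau\in\mathbb R^n$. Let $\omega$ be a small constant multiple of $1/(n^2M)$, and put

$$
j_*=j_*(\omega),\qquad k_t=k_1+(t-1)j_*,\qquad K=k_\tau .
$$

Define $\Theta_0=\theta_0$ and $\Theta_t=\operatorname{Re}\big(y^t/(\omega e_{j_*})\big)$ for $1\le t<\tau$. These linear maps have norm at most one. For each $k_1\le k\le K$, define a *gate* $Q_k$ by

$$
\begin{aligned}
Q_{k_t}&=-\omega\sum_{i=1}^n\sigma(\operatorname{Re}y^t_i)\,\phi_{t,i}(\Theta_{t-1},\xi),&&1\le t\le\tau,\\
Q_{k_t+j}&=\sum_{i=1}^nP_j(y_i^t),&&t<\tau,\quad 0<j<j_* .
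\end{aligned}
$$

The value, gradient and Hessian of $Q_{k_t}$ are $O(\omega n^2M)$. By the choice of $\omega$, every gate therefore satisfies

$$
\|\nabla^2Q_k\|\le\tfrac12-3\delta,\qquad |Q_k|+\|\nabla Q_k\|=O(n). \tag{5}
$$

Take $\mu$ from Lemma III.1. Let $D$ be a large constant multiple of $n/\mu$, set $v=16D/a$, and let $s_k$ be the resulting clock sequence. Its separation is $av/4=4D$. The loss is

$$
\begin{aligned}
f={}&\frac\mu2s^2-vs+\frac14\sum_{t<\tau}\|y^t\|^2
+D\,\Psi\!\left(\frac{\sum_i\varrho(o_i)+s_K+2D-s}{D}\right)\\
&+\sum_{k=k_1}^K h\!\left(\frac{s-s_k}{D}\right)Q_k .
\end{aligned}\tag{6}
$$

**Step 2: convexity and smoothness.** The first line of (6) is convex. Its Hessian is a diagonal matrix with entries $\mu$, $\frac12$ and $\Psi'\varrho''(o_i)\le\frac12$, plus a positive semidefinite term of norm $O(n/D)$.

At most one summand of the second line is active at any point. Its Hessian is $h\nabla^2Q_k$, plus terms of norm $O(n/D)$ that involve derivatives in $s$. By (5), $\nabla^2f\preceq(1-3\delta+O(n/D))I\preceq I$.

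Where a gate is active, $s\le s_K+D$, so $\Psi'=1$. The gate has zero first and second derivatives in every $o_i$ with $|o_i|\ge1$. On all remaining register and output coordinates, the diagonal term equals $\frac12$. Consider a direction with clock component $\Delta s$ and component $\Delta y$ on those coordinates. The Hessian form is at least

$$
\mu|\Delta s|^2+3\delta\|\Delta y\|^2-O(n/D)\big(|\Delta s|^2+\|\Delta y\|^2\big)\ge0 .
$$

Thus $f(\cdot,\xi)$ is convex and $1$-smooth on the whole space. Only the gates $Q_{k_t}$ depend on $\xi$, which gives $\zeta=O(1)$.

**Step 3: the trajectory.** We argue by induction on time. Suppose the clock is at $s_k$, with $k\le K$. Then $\Psi'=1$ and all bump functions are locally constant in $s$. The clock input is $\mu s_k-v-1$, as in Lemma III.1. Gate $k$ has weight one if $k\ge k_1$, and every other gate is off.

Register $t$ is zero up to time $k_t$, since earlier gates do not involve it. At time $k_t$ we have $\Theta_{t-1}=\theta_{t-1}$, so the register receives the input

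$$
-\omega\,\mathbb E_{\mathbb P}\phi_t(\theta_{t-1},\xi)=-\omega\theta_t .
$$

Let $t<\tau$. Under the feedback $u=\lambda y$, this impulse would produce

$$
y^t_{k_t+j}=\omega e_j\theta_t . \tag{7}
$$

For $0<j<j_*$, every entry in (7) lies in $\mathbb Re_j$ and has modulus below one. By (4), the actual gradient there is $\lambda y^t$. Hence (7) holds through $j=j_*$, and $\Theta_t=\theta_t$ at time $k_{t+1}$.

At time $K$, the output receives the impulse $-\omega\theta_\tau$. For $k>K$, assume inductively that the clock is at $s_k$ and $o_k=\omega g_{k-K}\theta_\tau$. Then $s_k\ge s_K+4D$ and $\sum_i\varrho(o_i)=O(n)\le D/2$. All gates are off and $\Psi'=0$. The output receives no input and the clock receives $\mu s_k-v$, which closes the induction and proves (i).

Under the assumption in (ii), each work register is a stable linear system whose input has entries $O(1)$ and vanishes after time $K$. Its entries stay bounded and tend to zero. The clock is bounded by $O(v/\mu)=O(nK^2)$ and tends to $v/\mu$. The gradient tends to zero, so the limit is a global minimizer by convexity. ∎

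Formula (6) is explicit. Its gradient requires polynomially many arithmetic operations and evaluations of $\phi_t$, its Jacobian, and fixed scalar functions.

**Remark III.4 (Nonconvex training).** Let $\tilde f$ be any loss whose partial derivatives of orders one to three are bounded by $M\ge1$. Run $\tau$ steps of GD from zero with step $\alpha\le1$, and put $R=2\tau M$. The iterates, divided by $R$, obey (3) with

$$
\phi_t(\theta,\xi)=\sigma\big(\theta-\alpha R^{-1}\nabla\tilde f(R\theta,\xi)\big),
$$

where $\sigma$ acts entrywise and is the identity along the run. Theorem III.3 reproduces this training exactly with $K=O(\tau\log(2n\tau M))$. □

### C. Inexact gradients

Fix a constant $j_0$ such that $g_j\ge a/2$ for all $j\ge j_0$.

**Proposition III.5.** Under the assumptions of Theorem III.3(ii), there is a constant $c$ with the following property. Perturb every gradient entry arbitrarily by at most $\varepsilon\le(2nM)^{-c}$. Put $\tilde\theta_0=\theta_0$, let $\tilde\theta_t$ be the value of $\Theta_t$ at time $k_{t+1}$ for $1\le t<\tau$, and put $\tilde\theta_\tau=o_{K+j_0}/(\omega g_{j_0})$. Then, for every $t$,

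$$
\big\|\tilde\theta_t-\mathbb E_{\mathbb P}\phi_t(\tilde\theta_{t-1},\xi)\big\|_\infty\le(2nM)^c\varepsilon .
$$
□

*Proof.* Repeat the induction of Step 3 up to time $K+j_0$. The clock error is $O(K\varepsilon)\le D/2$, so the gate weights and $\Psi'$ are unchanged.

Before time $k_t$, register $t$ is a stable linear system driven only by errors. Its state entries are $O(\varepsilon)$, so $\sigma'=1$ when it is written. For the next $j_*$ steps it obeys a linear recursion with bounded coefficients, provided its entries have modulus at most $2$ before the last step. Errors grow by at most $e^{O(j_*)}=(2nM)^{O(1)}$, which also ensures that proviso when $c$ is large. For the output, the argument involves $j_0$ steps and a division by $\omega g_{j_0}$. ∎

## IV. The dichotomy for learning

### A. Uncertified methods

Fix a smooth odd function $S:\mathbb R\to[-1,1]$ with $S(x)\ge\min\{2x,1\}$ for $x\ge0$. Bits are coded as $\pm1$.

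**Theorem IV.1.** Let $L>L^\star$ and $\varepsilon\in(0,\frac12)$. Let $\mathcal A$ be a Boolean circuit of size $W$, inputs included, that maps $m$ samples from $\Xi=\{\pm1\}^q$ and random bits to a hypothesis. There is a convex learner of size $\mathrm{poly}(W,\log(1/\varepsilon))$ with the following properties, in exact arithmetic.

(i) For every $\mathbb P$, the output law of its run on $F_{\mathbb P}$ is within total variation $\varepsilon$ of the law of $\mathcal A$ on $m$ independent draws from $\mathbb P$.

(ii) On $N$ samples, its expected risk exceeds that of $\mathcal A$ by at most $m^2/N+\varepsilon$.

(iii) Replacing one of the $N$ samples changes its test loss at any point, averaged over the seed, by at most $m/N+2\varepsilon$. □

*Proof.* Identify $\Xi$ with $\{0,\dots,2^q-1\}$. If $U$ is uniform on $[0,1]$, then

$$
Z=\max\{i\in\Xi:\mathbb P(\xi<i)\le U\}
$$

has law $\mathbb P$. Bisection finds each bit of $Z$ as the sign of $U-\mathbb P(\xi<i)$, where $i$ is determined by the preceding bits.

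We implement this as a recursion (3). The seed contains $m$ independent copies of $U$ and the random bits of $\mathcal A$. The state has one coordinate per bit or circuit gate, and one real coordinate. Stored bits are carried forward by $S$. Boolean functions are evaluated through their multilinear extensions, after applying $S$ to their arguments.

One step places $\mathbb E_{\mathbb P}[U-\mathbf 1\{\xi<i\}]$ in the real coordinate. Put $\varepsilon'=\varepsilon/(m2^{q+1})$. Applying $S$ a further $\lceil\log_2(1/\varepsilon')\rceil$ times returns the exact sign, unless $U$ is within $\varepsilon'$ of one of the $2^q$ values $\mathbb P(\xi<i)$. Over all $m$ samples, this exception has probability at most $\varepsilon$. We then evaluate $\mathcal A$, one gate per step.

This recursion has $M=O(1)$, with $n$ and $\tau$ polynomial. Apply Theorem III.3 and stop at $T=K+j_0$. Draw the output bits independently, with means $S(o_i/(a\omega))$. This readout has $\kappa=O(\sqrt n/\omega)$ and is exact outside the exceptional event, which proves (i).

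For an empirical distribution, $m$ draws have distinct indices with probability at least $1-m^2/N$. In that case they are independent population samples, which gives (ii). For neighboring datasets, the laws of the $m$ draws differ by at most $m/N$ in total variation. This standard subsampling argument gives (iii). ∎

### B. Certified methods

For sequences indexed by $0\le k\le T$, use the inner product with weights $(1+1/T)^{-2k}\in[e^{-2},1]$. The second claim below is a frequency-domain counterpart of the gain bound in [1].

**Lemma IV.2.** There is a constant $c>0$ such that every input $u$ of $(A,B,C)$ and its output $y$, from zero initial state, satisfy

$$
\frac cT\|y\|^2\le\frac{\|u\|^2}{L^\star}-\langle u,y\rangle . \tag{8}
$$

If $L\le L^\star$ and $f$ is convex and $L$-smooth, adding errors $w_k$ to the gradients in (1) changes the trajectory by $\|\Delta y\|=O(T)\|w\|$. □

*Proof.* The function $1/L^\star+G(z)-\frac a2\frac{z+1}{z-1}$ is analytic on $|z|\ge1$, including infinity. Its real part is nonnegative on the unit circle, and hence outside it. Since $(z-1)G(z)$ is bounded there,

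$$
\frac1{L^\star}+\operatorname{Re}G(z)\ge\frac a2\,\frac{|z|^2-1}{|z-1|^2}\ge c\,(|z|^2-1)|G(z)|^2 .
$$

Extending $u$ by zero and applying Parseval's identity on $|z|=1+1/T$ gives (8).

For the second claim, write $\Delta u=\nu+w$, where $\nu$ is the difference of the exact gradients. Cocoercivity gives $\|\nu\|^2\le L^\star\langle\nu,\Delta y\rangle$, or equivalently $\|2\nu/L^\star-\Delta y\|\le\|\Delta y\|$. By (8),

$$
\frac cT\|\Delta y\|^2\le\|w\|\,\|\Delta y\|+\frac{\|w\|^2}{L^\star},
$$

and the claim follows. ∎

**Theorem IV.3.** Let $L\le L^\star$, and suppose a convex learner has accuracy $\varepsilon$.

(i) An SQ algorithm achieves expected excess risk at most $2\varepsilon$ with $d(T+1)$ queries of tolerance $\Omega(\varepsilon/(\Gamma\sqrt d))$.

(ii) Suppose also that $(1+4b)L\le L^\star$ for some $b\in(0,\frac12]$, and that every $\mathbb P\in\mathcal P$ has density in $[1-b,1+b]$ relative to a known $\mathbb P_0$. Then $O(\log(2+\Gamma/\varepsilon))$ rounds of $d(T+1)$ simultaneous queries of that tolerance suffice. □

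*Proof.* For each seed, $y_T$ is continuous in $\mathbb P$. By dominated convergence, the run on the population risk has expected excess risk at most $\varepsilon$.

Fix $\xi_0\in\Xi$. Simulate that run by querying the entries of $(\nabla f(y_k,\xi)-\nabla f(y_k,\xi_0))/\zeta$. Tolerance $\varepsilon'$ gives $\|w\|\le\zeta\varepsilon'\sqrt{d(T+1)}$. By Lemma IV.2, the test loss changes by $O(\Gamma\sqrt d\,\varepsilon')$. This proves (i). Part (ii) is proved in the Appendix. ∎

### C. Separations

For $J\subseteq[q]$, let $\chi_J(X)=\prod_{i\in J}X_i$. In the *parity problem*, $X$ is uniform on $\{\pm1\}^q$ and the label is $Y=\chi_J(X)$. Hypotheses are arbitrary classifiers, with zero–one test loss.

**Corollary IV.4.** The least size of a convex learner for parities with accuracy $\frac14$ is at most $\mathrm{poly}(q)$ if $L>L^\star$, and at least $2^{\Omega(q)}$ if $L\le L^\star$. In the latter case, $\Gamma=\Omega(2^{q/2})$ for $q\ge4$, whatever the dimension. □

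*Proof.* For the upper bound, apply Theorem IV.1 to Gaussian elimination on $O(q)$ samples.

For the lower bound, fix the seed and let $y^0$ be the run for the uniform distribution $\mathbb P_0$ on $(X,Y)$. It is a perturbed run for parity $J$, with errors

$$
w_k=-\mathbb E_{\mathbb P_0}\big[Y\chi_J(X)\big(\nabla f(y_k^0,\xi)-\nabla f(y_k^0,\xi_0)\big)\big].
$$

By Bessel's inequality, the average of $\|w\|^2$ over $J$ is at most $(T+1)\zeta^22^{-q}$. By Lemma IV.2, the test errors of the two runs differ on average by $O(\Gamma2^{-q/2})$. Bessel's inequality also shows that a predictor independent of $J$ has average error at least $(1-2^{-q/2})/2\ge\frac38$. The population run has expected error at most $\frac14$, which gives the bound. ∎

The upper bound uses very precise gradients. The next separation does not. In the *prefix parity problem* with bias $b$, the pair $(I,X)$ is uniform on $[q]\times\{\pm1\}^q$, and $Y\in\{\pm1\}$ has conditional mean $b\,\chi_{J\cap[I]}(X)$.

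**Proposition IV.5.** Fix $b\in(0,\frac12]$ and consider prefix parities with accuracy $b/16$.

(i) If $L>L^\star$ and $A+\frac L2BC$ is Schur stable, a convex learner of size $\mathrm{poly}(q)$ succeeds, even under arbitrary gradient errors of a sufficiently small inverse-polynomial size.

(ii) If $(1+4b)L\le L^\star$, every successful convex learner has $\Gamma\ge2^{\Omega(\sqrt q)}$ for large $q$, even with exact gradients. □

*Proof.* Once $J\cap[i-1]$ is known, one step of (3) computes

$$
r=\mathbb E\big[\mathbf 1\{I=i\}\,Y X_i\,\chi_{J\cap[i-1]}(X)\big]=\frac bq\,\mathbf 1\{i\in J\}.
$$

The next step stores the bit $S(2qr/b-1)$. Bits are handled as in Theorem IV.1. This recursion has $n,\tau=O(q)$ and $M=O(q^2)$, and it recovers $J$ despite errors of size $b/(4q)$ in each step. For large $N$, the $q$ relevant empirical means have error at most $b/(8q)$ with probability tending to one. Proposition III.5, with output bits of means $S(\tilde\theta_{\tau,i})$, proves (i). Part (ii) is proved in the Appendix. ∎

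## V. Application to gradient and momentum methods

### A. Constant parameters

With step $\alpha>0$ and momentum $\beta\in[0,1)$, the realizations in [1] have

$$
G(z)=\frac\alpha{1-\beta}\left(\frac1{z-1}-\frac{\vartheta}{z-\beta}\right),
$$

where $\vartheta=\beta$ for HB and $\vartheta=\beta^2$ for NAG. GD is the case $\beta=0$.

**Corollary V.1.** The condition $L>L^\star$ takes the following form.

| Method | $L>L^\star$ exactly when | Condition at $\alpha=1/L$ |
|---|---|---|
| GD | $\alpha L>2$ | never |
| HB | $\alpha L>2(1-\beta)^2/(1+\beta)$ | $\beta>(5-\sqrt{17})/4$ |
| NAG | $\alpha L>2(1-\beta)^2/(1-\beta+2\beta^2)$ | $\beta>1/3$ |

At $\alpha=1/L$, the stability assumption of Theorem III.3(ii) always holds. □

*Proof.* On $|z|>1$, we have $-\operatorname{Re}\frac1{z-1}\le\frac12$ and $\operatorname{Re}\frac1{z-\beta}\le\frac1{1-\beta}$. Both bounds are approached as $z\to1$ along the unit circle. Hence

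$$
\frac1{L^\star}=\frac\alpha{1-\beta}\left(\frac12+\frac\vartheta{1-\beta}\right),
$$

which gives the table. At $\alpha=1/L$ and curvature $L/2$, the characteristic polynomials are $z^2-(\frac12+\beta)z+\beta$ for HB and $z^2-\frac{1+\beta}2z+\frac\beta2$ for NAG. Both are Schur stable. ∎

For example, HB with the customary momentum $0.9$ is universal for every step size above $1/(95L)$.

### B. Nesterov's time-varying schedule

**Proposition V.2.** Consider the iteration

$$
x_{k+1}=y_k-\tfrac1L\nabla F_{\mathbb P}(y_k),\qquad y_{k+1}=x_{k+1}+\beta_{k+1}(x_{k+1}-x_k),\qquad x_0=y_0=0 .
$$

Suppose $\beta_k\in[0,1]$, with $\beta_k\ge\frac23$ for $k\ge7$, as holds for $\beta_k=(k-1)/(k+2)$. For every recursion (3), there is a convex $L$-smooth loss such that a fixed block of $x_{K+1}$ equals $\omega\theta_\tau$ for every $\mathbb P$. The dimension, $K$ and $\omega$ obey the bounds of Theorem III.3. □

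*Proof.* Take $L=1$ and $k_1=7$. It suffices to replace the clock and the amplifier in (6), up to time $K$.

For the clock, let $\mu=1/(2(K+2)^2)$. While the forces $v+1-\mu s_j$, $j\le k$, lie in $[(v+1)/2,\,v+1]$, the iteration gives

$$
(v+1)/2\le s_{k+1}-s_k\le(k+2)(v+1).
$$

By induction, $0\le\mu s_k\le(v+1)/2$ for $k\le K$, so the forces remain in that range. We may thus take $v=8D$.

For the amplifier, let $z_0=1+\mathrm i/2$. Writing into register $t$ gives $x^t_{k_t+1}=\omega\theta_t$, and we prescribe $x^t_{k_t+j}=\omega\theta_tz_0^{j-1}$. With $\beta=\beta_{k_t+j}$, this corresponds to (7) with

$$
e_1=1+\beta,\qquad e_j=z_0^{j-1}(1+\beta-\beta/z_0)\quad(j\ge2).
$$

In particular, $|e_j|\ge|z_0|^{j-1}$. The required feedback $u=\lambda_jy$ is determined by $1/(1-\lambda_j)=e_j/z_0^j$. The real part of this number is $4(1+\beta)/5$ for $j=1$ and $(20+8\beta)/25$ for $j\ge2$. Both exceed one on $\beta\in[\frac23,1]$. By compactness, $|\lambda_j-\frac12|\le\frac12-4\delta$ for a constant $\delta>0$.

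Use $\lambda_j$ in the definition of $c_j$, and define $j_*$ separately for each register. Steps 1–3 of the proof of Theorem III.3 then apply through time $K$. The last write places $\omega\theta_\tau$ in $x_{K+1}$. ∎

## VI. Conclusion

For the methods of Standing Assumption II.1 and the learners of Definition II.3, the certificate of [1] marks a sharp change in learning power. Certified methods are limited to SQ learning. Every uncertified method can carry out arbitrary smooth training procedures on a convex loss, including stable ones that no certified method matches at polynomial size. Imposing the certificate during algorithm synthesis thus restricts which problems can be learned. Beyond the threshold, a complete account of generalization for momentum on convex losses would also have to cover nonconvex training.

Our losses are designed for the simulation, as are the networks in [11], [12]. We do not know how much of this power is available with standard losses such as logistic regression.

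## Appendix

### A. Few rounds suffice under a strict margin

We adapt statistical preconditioning [19] and the relative smoothness argument of [20] from minimizers to whole trajectories. Assume $(1+4b)L\le L^\star$ with $b\in(0,\frac12]$, and let $\mathbb P$ have density in $[1-b,1+b]$ relative to $\mathbb P_0$.

Let $y^*$ and $y^{(0)}$ be the runs for $\mathbb P$ and $\mathbb P_0$. Given $y^{(t)}$, define $y=y^{(t+1)}$ by driving $(A,B,C)$ with

$$
u_k=(1+b)\big[\nabla F_{\mathbb P_0}(y_k)-\nabla F_{\mathbb P_0}(y_k^{(t)})\big]+\nabla F_{\mathbb P}(y_k^{(t)})+w_k^{(t)} . \tag{9}
$$

This uses $\mathbb P$ only through gradient estimates at points that are already known. The estimation errors are $w^{(t)}$.

**Lemma A.1.** If $\mathbb E\|w^{(j)}\|^2\le\eta(T+1)\zeta^2$ for all $j<t$, then

$$
\kappa\,\mathbb E\|y_T^{(t)}-y_T^*\|=O\Big(\Gamma\sqrt{(6/7)^t+\eta}\Big).
$$

The expectation may include a random choice of $\mathbb P$. □

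*Proof.* The measure $\mathbb Q=(1+b)\mathbb P_0-\mathbb P$ is nonnegative, has mass $b$, and satisfies $\mathbb Q\le4b\,\mathbb P$. Hence $F_{\mathbb Q}=\int f\,d\mathbb Q$ is convex and $bL$-smooth. Let $\mathcal D$ be its Bregman divergence, summed over time with the weights of §IV-B. Put $\mathcal D_t=\mathcal D(y^*,y^{(t)})$.

With $\Delta y=y-y^*$, the input difference is $\Delta u=\nu+e+w^{(t)}$, where

$$
\nu=\nabla F_{\mathbb P}(y)-\nabla F_{\mathbb P}(y^*),\qquad e=\nabla F_{\mathbb Q}(y)-\nabla F_{\mathbb Q}(y^{(t)}).
$$

Set $E=\langle\nu,\Delta y\rangle$. Smoothness and the comparison of measures give

$$
\|\nu\|^2\le LE,\qquad \|e\|^2\le2bL\,\mathcal D(y,y^{(t)}),\qquad \mathcal D_{t+1}\le4bE .
$$

The three-point identity gives $\langle e,\Delta y\rangle=\mathcal D(y,y^{(t)})+\mathcal D_{t+1}-\mathcal D_t$. Cauchy–Schwarz with weights $1+b$, $2b$ and $b$ gives

$$
\frac{\|\Delta u\|^2}{L^\star}\le\frac E{1+b}+\mathcal D(y,y^{(t)})+\frac{\|w^{(t)}\|^2}{bL}.
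$$

Substitute these relations in (8). Using $bE/(1+b)\ge\mathcal D_{t+1}/6$, and Young's inequality on $\langle w^{(t)},\Delta y\rangle$, we obtain

$$
\frac c{2T}\|y^{(t+1)}-y^*\|^2+\frac76\,\mathcal D_{t+1}\le\mathcal D_t+O(T)\|w^{(t)}\|^2 . \tag{10}
$$

The trajectory $y^{(0)}$ is a fixed point of (9) for an error with $\|w_k\|\le\zeta$. So (10) gives $\mathcal D_0=O(T^2\zeta^2)$ and $\|y^{(0)}-y^*\|^2=O(T^3\zeta^2)$. Iterating (10) yields $\mathbb E\|y^{(t)}-y^*\|^2=O\big(T^3\zeta^2((6/7)^t+\eta)\big)$, which proves the claim. ∎

*Proof of Theorem IV.3(ii).* One round of $d(T+1)$ queries of tolerance $\varepsilon'$ supplies the estimates in (9), with $\eta=d\varepsilon'^2$. Apply Lemma A.1 with $t=O(\log(2+\Gamma/\varepsilon))$ and $\varepsilon'$ a small multiple of $\varepsilon/(\Gamma\sqrt d)$. ∎

*Proof of Proposition IV.5(ii).* Let $q\ge8$ and $r=\lfloor\sqrt q/2\rfloor$. Fix the seed, draw $J$ uniformly, and let $\mathbb P_0$ be uniform on $(I,X,Y)$.

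To construct $y^{(t+1)}$, estimate gradients under the distribution that has the correct label law for $I\le(t+1)r$ and uniform labels otherwise. By induction, $y^{(t)}$ depends only on $J\cap[tr]$. The error is

$$
w_k^{(t)}=-\frac bq\sum_{i>(t+1)r}\mathbb E_{X,Y}\Big[Y\chi_{J\cap[i]}(X)\big(\nabla f(y_k^{(t)},(i,X,Y))-\nabla f(y_k^{(t)},\xi_0)\big)\Big],
$$

with $(X,Y)$ uniform. Given $J\cap[tr]$, each character in this sum is uniform over at least $2^r$ orthonormal functions. By the inequalities of Bessel and Jensen, Lemma A.1 applies with $\eta=2^{-r}$.

The predictor read from $y^{(r)}_T$ depends on at most the first $q/4$ bits of $J$. For $i>q/2$, its mean correlation with $\chi_{J\cap[i]}$ is therefore at most $2^{-q/8}\le\frac12$. The excess risk conditional on $I=i$ is $b/2$ times one minus this correlation. Its mean excess risk is thus at least $b/8$.

The population run has expected excess risk at most $b/16$. Averaging over the seed and applying Lemma A.1 gives

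$$
\frac b{16}\le O\Big(\Gamma\sqrt{(6/7)^r+2^{-r}}\Big),
$$

and hence $\Gamma\ge2^{\Omega(\sqrt q)}$. ∎
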